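# A complexity trichotomy for likelihood approximation in stochastic kinetic models with Gaussian observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear importance sampling approximates the posterior distribution of a stochastic kinetic model at essentially the Monte Carlo rate. We ask when the constant in this rate can be made polynomial in the size of the model, which includes the magnitudes of its rates, initial populations and data. We fix a finite set of reaction types containing the monomolecular ones, and a nonzero matrix through which each block of species is observed in Gaussian noise. For every such choice we classify the worst-case complexity of approximating the likelihood. If the matrix has orthogonal columns and all reactions are monomolecular, the likelihood reduces to nonnegative permanents and can be approximated in randomized polynomial time. Adding any of three pair reactions makes the problem equivalent to approximately counting perfect matchings in general graphs. Every other case is NP-hard, at every noise level. In the first case we obtain an importance sampler with a polynomial error constant, for any fixed number of unknown parameters. In the last case no polynomial-time method attains error 1/5 for a posterior probability of one parameter, unless NP = RP.

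## 1 Introduction

A stochastic kinetic model (SKM) describes the molecule counts of a reaction network as a Markov jump process. Its rate parameters are usually inferred by Monte Carlo methods in which a particle filter estimates the likelihood (Golightly and Wilkinson 2011). Koblents and Míguez (2014) compared two such methods on a prokaryotic network, under complete and partial observation. They also bounded the error of nonlinear importance sampling (NIS) with $M$ samples by $WM^{-1/2+\epsilon}$, where $W$ is a finite random variable. Míguez et al (2018) proved this rate with a fixed number of particles in the filter.

The exponent is essentially that of plain Monte Carlo, so what remains to be improved is $W$. Neither analysis makes it polynomial in the size of the model, and the bootstrap filter is known to collapse in high dimension (Bengtsson et al 2008). Local filters avoid the collapse under decay of correlations, at the price of a bias (Rebeschini and van Handel 2015). Better samplers for reaction networks continue to appear (Sherlock et al 2026; Yang et al 2026), and it is natural to ask how far any sampler can go.

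In this paper we answer this question for arbitrary data and networks of growing size, in terms of the permitted reaction types and the observation matrix. Theorem 1 shows that likelihood approximation is polynomial, equivalent to counting perfect matchings approximately, or NP-hard, and identifies the three cases exactly. Theorem 2 gives the consequences for NIS.

The tractable case is monomolecular. The master equation of such networks has an explicit solution (Jahnke and Huisinga 2007), but conditioning on noisy counts couples the molecules. The closest work we know concerns collective graphical models, for which Sheldon et al (2013) prove hardness of exact inference and propose a convex approximation. We know of no earlier polynomial-time scheme of arbitrary relative accuracy for Gaussian observations of these networks. Our key step is to write the Gaussian density as a limit of birthday probabilities.

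Several tools are borrowed. We use the permanent algorithm of Jerrum et al (2004) and the operator notation of Doi (1976). Bravyi and Gosset (2017) pass from an operator splitting to perfect matchings in a quantum spin problem. Our reductions are in the tradition of those for Petri net reachability (Esparza 1997), flows with paired arcs (Sahni 1974) and Bayesian networks (Dagum and Luby 1993).

Section 2 defines the problem, and Section 3 describes the algorithm. Section 4 contains the lower bounds and the main theorems, which Section 5 relates to the prokaryotic model. Section 6 concludes. The lemmas are proved in the appendices.

## 2 Bayesian inference for stochastic kinetic models

### 2.1 Networks and reaction types

A network has $V$ species and $K$ reactions. Reaction $k$ has reactant and product vectors $\mathbf p_k\ne\mathbf q_k$ and a rate constant $c_k$. It moves the state from $x$ to $x+\mathbf q_k-\mathbf p_k$ with hazard
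$$h_k(x)=c_k\prod_{v=1}^V\binom{x_v}{p_{kv}}.$$
We write $h_0=\sum_k h_k$. The initial state $x(0)$ is a known vector $x^{\rm in}$ plus independent Poisson counts with means $\mu_v\ge0$.

The *type* of a reaction is its equation up to renaming of the species. Two sets of types play a special role:
$$\mathcal R_1=\{\emptyset\to X,\;\; X\to\emptyset,\;\; X\to Y\},$$
$$\mathcal R_2=\{\emptyset\to X+Y,\;\; \emptyset\to 2X,\;\; 2X\to\emptyset\}.$$
The types in $\mathcal R_1$ are called monomolecular. Every type outside $\mathcal R_1\cup\mathcal R_2$ either is $X+Y\to\emptyset$ or has $|\mathbf p|+|\mathbf q|\ge3$, where $|\mathbf p|=\sum_vp_v$.

### 2.2 Observations and posterior distribution

Fix a nonzero rational matrix $\mathbf M$ with columns $\mathbf m_1,\dots,\mathbf m_d$, and a rational $\sigma^2>0$. The species are divided into blocks of size $d$, and reactions may connect different blocks. Block $b$ is observed as
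$$\mathbf y_{n,b}=\mathbf Mx_b(n)+\mathbf w_{n,b},\qquad n=1,\dots,N,$$
with independent errors $\mathbf w_{n,b}\sim\mathcal N(0,\sigma^2\mathbf I)$. For a path $\mathbf x=(x(0),\dots,x(N))$ with prior probability $p(\mathbf x)$, put
$$u_n(x)=\exp\Big(-\sum_b\frac{\|\mathbf y_{n,b}-\mathbf Mx_b\|^2}{2\sigma^2}\Big),\qquad \Lambda(\mathbf x)=p(\mathbf x)\prod_{n=1}^Nu_n(x(n)).$$
Up to a known constant, the likelihood is $\lambda=\sum_{\mathbf x}\Lambda(\mathbf x)$. Trajectories that explode by time $N$ contribute zero.

For Bayesian inference we take a parameter $\theta$ with the uniform prior on $[-7,2]^\kappa$, the range used by Koblents and Míguez (2014). Each rate constant is either known or a known multiple of one $e^{\theta_i}$, and several reactions may share a parameter. The posterior distribution of $(\theta,\mathbf x)$ is denoted $\pi$, and $(f,\pi)$ is the integral of $f$.

### 2.3 The computational problem

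Fix a finite set of types $\mathcal R\supseteq\mathcal R_1$. An instance of $\mathrm{LIK}(\mathcal R,\mathbf M,\sigma^2)$ consists of a network with types in $\mathcal R$, its rates, its initial law and the data. All numbers are rational. The *size* $s\ge2$ of the instance bounds $V$, $K$, $N$, and both the binary length and the absolute value of every number in it. Magnitudes are counted because they also govern the cost of exact simulation.

A fully polynomial randomized approximation scheme (FPRAS) returns $\lambda$ with relative error at most $\epsilon$, with probability at least $3/4$, in time polynomial in $s$ and $1/\epsilon$. Taking medians reduces the failure probability to $\delta$ at a cost factor $O(\log(1/\delta))$. We use the following result.

**Permanent theorem** (Jerrum et al 2004). *There is an FPRAS for the total weight of the perfect matchings of a bipartite graph with nonnegative rational edge weights given in binary.*

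## 3 Importance weights via perfect matchings

### 3.1 Notation and basic assumptions

The construction needs two assumptions.

- **A1** $\mathcal R\subseteq\mathcal R_1\cup\mathcal R_2$.
- **A2** The columns of $\mathbf M$ are pairwise orthogonal.

Zero columns are allowed, so A2 covers the separate observation of any subset of the species in a block. Under A2, $u_n$ is a constant times a product of one-species factors
$$\exp\Big(bx-a\binom x2\Big),\qquad a\ge0. \tag{1}$$

Let $(j)_x=j(j-1)\cdots(j-x+1)$. Then $(j)_x/j^x$ is the probability that $x$ molecules choose distinct slots out of $j$, and
$$\big((j)_x/j^x\big)^{aj}\longrightarrow e^{-a\binom x2}\quad\text{as }j\to\infty.$$
A Gaussian observation can therefore be imitated by sending the molecules through many layers of slots, with at most one molecule per slot. Such constraints define a matching problem.

**Lemma 1.** *Assume A1 and A2, and let $0<\epsilon<1$. In time polynomial in $s$ and $1/\epsilon$ one can construct graphs $G_t$ with nonnegative rational edge weights, and rational coefficients $\gamma_t>0$, with the following property. Each perfect matching of positive weight determines a path $\mathbf x$, computable in polynomial time, and*
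$$\tilde\Lambda(\mathbf x)=\sum_t\gamma_t\cdot(\text{weight of the perfect matchings of }G_t\text{ with path }\mathbf x)$$
*satisfies $\|\tilde\Lambda-\Lambda\|_1\le\epsilon\lambda$. If $\mathcal R=\mathcal R_1$, the graphs are bipartite.*

**Lemma 2.** *Assume A1. There is a number $Q\ge1$, polynomial in $s$ and $\log(1/\epsilon)$, such that changing each log-rate by at most $\delta\le1/Q$ changes $\Lambda$ by at most $(\epsilon+Q\delta)\lambda$ in $\ell^1$.*

**Proof.** Both lemmas are proved in Appendix A. ∎

### 3.2 The sampler

Assume $\mathcal R=\mathcal R_1$ and A2. Lemma 1 and the permanent theorem give an FPRAS for $\lambda$.

They also give a polynomial-time sampler within total variation distance $\epsilon$ of $\Lambda/\lambda$, by the reduction of Jerrum et al (1986). We choose $t$ according to the estimated weights. We then choose the partner of each vertex in turn, according to the estimated total weights of the possible completions.

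Lemma 2 lets us round the rates $c_k(\theta)$ to rationals. This yields the scheme in Table 1.

**Table 1** NIS with weights computed from permanents ($M\ge4$, $1\le M_T\le\sqrt M$).

| Step | Operation |
|---|---|
| 1 | Draw $\theta^{(1)},\dots,\theta^{(M)}$ independently from the prior. |
| 2 | Compute a positive estimate $w^{(i)}$ of $\lambda(\theta^{(i)})$, with relative error $M^{-1/2}$ and failure probability $M^{-2}$. |
| 3 | Draw $\mathbf x^{(i)}$ within total variation distance $M^{-2}$ of $p(\mathbf x\mid\mathbf y,\theta^{(i)})$. |
| 4 | Clip the weights at the $M_T$-th largest value, obtaining $\bar w^{(i)}$. |
| 5 | Return the probability measure $\bar\pi^M\propto\sum_i\bar w^{(i)}\delta_{(\theta^{(i)},\mathbf x^{(i)})}$. |

The bootstrap filter cannot perform step 2 in polynomial time, even on data drawn from the model. Take $V$ independent Poisson(1) species, no reactions, $\mathbf M=[1]$ and $N=1$. By subadditivity of the square root, the estimate $\lambda^J$ from $J$ particles satisfies
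$$\mathbb E\sqrt{\lambda^J/\lambda}\le\sqrt J\,\alpha^V.$$
Here $\alpha<1$ is the Hellinger affinity between the joint law of a count and its observation and the product of their marginals.

## 4 Complexity of likelihood and posterior approximation

### 4.1 Scope of the analysis

We now show what happens outside the setting of Table 1. The lower bounds apply to all algorithms, whether or not they use importance sampling. As in the analysis of Koblents and Míguez (2014), the observations are arbitrary, except in Proposition 1. All the instances we construct have a known initial state.

### 4.2 Lower bounds

**Lemma 3.** *If $\mathcal R$ contains a type from $\mathcal R_2$, then an FPRAS for $\mathrm{LIK}(\mathcal R,\mathbf M,\sigma^2)$ gives an FPRAS for the number of perfect matchings of an arbitrary graph.*

**Proof.** See Appendix B. ∎

The next lemma encodes an NP-complete problem. Its networks contain some very slow *marked* reactions, which are needed to explain the data exactly when the answer is no.

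**Lemma 4.** *Suppose that A1 or A2 fails. There are an NP-complete problem, a constant $c>0$ and a polynomial $\rho=\rho(\nu)\ge\nu$ with the following property. From an input of length $\nu$ and an integer $T\ge2$, one can construct an instance and a rational $b$, with size and running time polynomial in $\nu$ and $T$. Its marked reactions have rate $T^{-3\rho}e^\theta$, and its other rates are known. Put $\Phi=e^b\prod_nu_n(x(n))$, and let $F$ be the event that no marked reaction fires. For every $\theta\in[-7,2]$:*

1. *On every trajectory $\Phi\le1$, and the total marked hazard integrates to at most $T^{-2\rho}$ over $[0,N]$.*
2. *$\mathbb E_\theta\Phi\ge T^{-4\rho^2}$.*
3. *$\mathbb E_\theta[\Phi;F]\ge T^{-\rho}$ if the answer is yes, and $\mathbb E_\theta[\Phi;F]\le4e^{-cT}$ if it is no.*

**Proof.** See Appendix C. ∎

### 4.3 Classification

**Theorem 1.** *Fix a finite $\mathcal R\supseteq\mathcal R_1$, a rational $\mathbf M\ne0$ and a rational $\sigma^2>0$. The problem $\mathrm{LIK}(\mathcal R,\mathbf M,\sigma^2)$ falls into one of three cases.*

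*(a) If A2 holds and $\mathcal R=\mathcal R_1$, it has an FPRAS.*

*(b) If A1 and A2 hold and $\mathcal R\ne\mathcal R_1$, it has an FPRAS if and only if the number of perfect matchings of a general graph has one.*

*(c) If A1 or A2 fails, approximating $\lambda$ within a factor of 2 is NP-hard. In particular, there is no FPRAS unless NP = RP.*

**Proof.** Part (a) was shown in Section 3.2.

One direction of (b) is Lemma 3. The other follows from Lemma 1 once the edge weights are removed, which is standard. After clearing denominators, replace an edge of integer weight $w$ by an acyclic digraph of size $O(\log(w+1))$ with $w$ paths between its ends. Split each internal node into adjacent entry and exit vertices. The internal vertices can then be matched in $w$ ways using both ends, in one way using neither, and in no way using exactly one.

For (c), apply Lemma 4 with $T=\rho^3$ and $\theta=0$. If the answer is yes, then $e^b\lambda=\mathbb E\Phi\ge T^{-\rho}$. If it is no, then
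$$e^b\lambda\le T^{-2\rho}+4e^{-cT}=o(T^{-\rho}).$$
An FPRAS would thus give $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies NP = RP. ∎

### 4.4 Consequences for the NIS error bound

**Theorem 2.**

*(a) In case (a) of Theorem 1, fix $\kappa$. The scheme of Table 1 runs in time polynomial in $s$ and $M$. There is a constant $C=C(\kappa,\mathbf M,\sigma^2)$ such that, for all data and every bounded measurable $f(\theta,\mathbf x)$,*
$$\mathbb E\,\big|(f,\bar\pi^M)-(f,\pi)\big|\le\frac{s^C\|f\|_\infty}{\sqrt M}. \tag{2}$$

*(b) In case (c) of Theorem 1, let $\kappa=1$. Unless NP = RP, no randomized polynomial-time algorithm estimates $\pi(\theta>-5/2)$ within $1/5$, with probability at least $3/4$, on all instances. Consequently, no method of cost polynomial in $s$ and $M$ then satisfies (2), even with $\sqrt M$ replaced by a smaller positive power of $M$.*

**Proof.** (a) Take $\epsilon=1/4$ in Lemma 2, with $Q$ chosen uniformly over the prior range. Then $\lambda(\theta')\ge\lambda(\theta)/2$ whenever $\|\theta'-\theta\|_\infty\le1/(4Q)$. If $\bar\lambda$ is the prior mean of $\lambda$, it follows that
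$$g=\lambda/\bar\lambda\le\Gamma:=2(36Q)^\kappa.$$

Divide all weights by $\bar\lambda$. Outside an event of probability $2/M$, every estimate in step 2 is accurate, and under a suitable coupling every path in step 3 is an exact draw. In that case
$$\frac1M\sum_i|\bar w^{(i)}-g(\theta^{(i)})|\le\frac{\Gamma}{\sqrt M}+\frac{2\Gamma M_T}{M}\le\frac{3\Gamma}{\sqrt M}.$$
With $f_i=f(\theta^{(i)},\mathbf x^{(i)})$, the error is at most
$$\Big|\frac1M\sum_if_i\bar w^{(i)}-(f,\pi)\Big|+\|f\|_\infty\Big|\frac1M\sum_i\bar w^{(i)}-1\Big|.$$
With exact weights and paths, each of these terms has mean at most $\Gamma\|f\|_\infty/\sqrt M$. The expected error is therefore at most $(8\Gamma/\sqrt M+4/M)\|f\|_\infty$, which proves (2).

(b) Apply Lemma 4 with $T=\rho^3$. By property 1, a trajectory with $j$ marked firings has density ratio
$$\frac{d\mathbb P_{\theta'}}{d\mathbb P_\theta}=e^{j(\theta'-\theta)}(1+o(1)), \tag{3}$$
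uniformly as $\nu\to\infty$.

If the answer is yes, then $F$ carries a fraction $1-O(T^{-\rho})$ of $\lambda(\theta)$. By (3) with $j=0$, $\lambda$ is constant up to a factor $1+o(1)$. Hence $\pi(\theta>-5/2)\to1/2$.

If the answer is no, then $F$ carries a fraction at most $4e^{-cT}T^{4\rho^2}=o(1)$. By (3) with $j\ge1$,
$$\lambda(\theta+9/2)\ge(1-o(1))\,e^{9/2}\lambda(\theta),\qquad -7\le\theta\le-5/2.$$
Hence $\pi(\theta>-5/2)>0.98$ for large $\nu$. An estimate within $1/5$ separates the two answers. The last assertion follows from Markov's inequality, with $M$ polynomial in $s$. ∎

For binding and dissociation reactions, a cryptographic assumption extends the lower bound to typical data. The proof uses the familiar simulation of circuits by reactions (see Cook et al 2009).

**Proposition 1.** *Let $\mathcal R$ contain $X+Y\to Z$ and $X\to Y+Z$. Assume that there is a polynomial-time generator $G:\{0,1\}^\nu\to\{0,1\}^{2\nu}$ that is pseudorandom against randomized polynomial-time tests. Then, for some sequence of networks, no randomized polynomial-time algorithm estimates $\pi(\theta>-5/2)$ within $1/5$ with probability at least $3/4$, where $\theta$ is drawn from the prior and the data from the model.*

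**Proof.** Take a circuit that outputs $G$ of a uniform seed if a switch bit $B$ equals 1, and a uniform string otherwise. Represent each wire by two species, one for each value. Two-input gates and fan-out gates are reactions of the two given types, and they consume their inputs. Each random input is one molecule with two competing conversions. Choose their rates so that $B=1$ has odds $12e^\theta$ and the other bits are fair.

Multiply all rates by a large polynomial in $\nu$. With probability $1-o(1)$, only the output molecules remain at time 1. Observe each species in a block of its own, through a nonzero column, at $N=\nu$ times.

Up to $o(1)$ in total variation, the data are then independent of $\theta$ given $B$, and can be simulated from the output string alone. With probability $1-o(1)$ they determine the output, and hence $B$, through membership in the image of $G$.

So $\pi(\theta>-5/2)-\mathbb P(\theta>-5/2\mid B)\to0$ in probability. Integration shows that the latter probability exceeds $0.8$ for $B=1$ and is below $0.2$ for $B=0$. The supposed algorithm would therefore predict $B$ from the output with probability at least $3/4-o(1)$. Since $\mathbb P(B=1)\in(0.49,0.51)$, this contradicts pseudorandomness. ∎

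## 5 Example: Prokaryotic autoregulatory model

Koblents and Míguez (2014) use $\mathbf M=\mathbf I_5$ for complete observation, and $\mathbf M=[0,1,2,0,0]$ for partial observation of the total protein $x_P+2x_{P_2}$. In their one-parameter experiment, both samplers have a smaller effective sample size under complete observation.

For large monomolecular networks, the worst-case difficulty is ordered the other way. The first matrix satisfies A2, so (2) is attainable. The second does not, so inference is NP-hard at every fixed noise variance.

Their network has two degradation reactions, which lie in $\mathcal R_1$. Each of the other six has $|\mathbf p|+|\mathbf q|=3$. Adding any one of those types to $\mathcal R_1$ makes inference NP-hard even under complete observation. This includes transcription and translation, $X\to X+Y$, although their hazards are linear.

These statements concern growing networks built from the same ingredients. They do not assert that the fixed five-species model is hard.

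## 6 Conclusion

We have classified likelihood approximation for all finite sets of reaction types containing the monomolecular ones, and all nonzero rational block observation matrices. The noise variance does not affect the classification. With a fixed number of unknown parameters, the NIS error constant can be made polynomial for monomolecular networks with orthogonal observation columns. Apart from three pair reactions, which lead to perfect matchings in general graphs, no further type or matrix can be admitted unless NP = RP.

The polynomial in our algorithm has high degree, and we do not claim that it is practical. The NP-hardness results use specially chosen data, and Theorem 2(b) also uses very small rates. We have not determined whether partially observed monomolecular networks are hard on typical data.

## Appendix A. Proofs of Lemmas 1 and 2

We generate the Poisson part of $x(0)$ on an extra interval $[-1,0]$. This interval starts at $x^{\rm in}$ and has only the reactions $\emptyset\to X_v$, at rates $\mu_v$. Reactions of rate zero are discarded.

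A *word* $w$ lists, in order, the reactions fired in each of the $N+1$ unit intervals. It determines $\mathbf x$, and we write $P(w)$ for its probability. The empty word alone shows that $\lambda\ge\exp(-s^{O(1)})$.

### A.1 Truncation

Under A1, only reactions without reactants increase the population, and each firing adds at most two molecules. Let $Z$ be the number of these firings and $H$ its mean. Then $\mathbb E2^Z=e^H$.

If $Z\le R_0$, the population never exceeds $R=|x^{\rm in}|+2R_0$. Let $\Omega\ge1$ bound the sum, over reactions, of their largest hazards on such states. The total number $\ell$ of firings satisfies
$$\mathbb E[2^\ell;Z\le R_0]\le e^{\Omega(N+1)}.$$

Call a word *regular* if $Z\le R_0$ and $\ell\le L$. Choose first $R_0$ and then $L$, both polynomial in $s$ and $\log(1/\epsilon)$, so that the other words have probability at most
$$e^H2^{-R_0}+e^{\Omega(N+1)}2^{-L}\le\epsilon\lambda/2. \tag{4}$$
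These choices can be made uniformly over all rates within a factor $e$ of the given ones.

Changing the log-rates by at most $\delta\le1$ changes the log-density of a trajectory with a regular word by at most $\delta(L+2\Omega N)$. Since $u_n\le1$, this and (4) prove Lemma 2 with $Q=2(L+2\Omega N)$.

### A.2 Time discretization

Divide each unit interval into $I$ sweeps, each of which visits the reactions in a fixed order. At a visit to reaction $k$ in state $x$, put $\tau=h_k(x)/I$. Give weight $e^{-\tau}$ to staying and weight $\tau e^{-\tau}$ to firing. Let $P_I(w)$ be the resulting weight of a word.

We have $e^{-\tau}(1+\tau)\le1$ and $e^{-\tau}(1+2\tau)\le e^\tau$. Thus both moment bounds above, and hence (4), also hold for $P_I$.

We claim that for regular words of positive probability and $I\ge2L$,
$$P_I(w)=P(w)\,e^{O(\Omega L^2/I)}. \tag{5}$$

Consider a unit interval in which $w$ passes through the states $z_0,\dots,z_\ell$. If $\ell=0$, the two weights agree. Otherwise, let $\Pi$ be the product of the hazards of the firings. The continuous weight is $\Pi$ times the integral of
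$$\varphi(t)=\exp\Big(-\sum_{r=0}^\ell h_0(z_r)(t_{r+1}-t_r)\Big),\qquad t_0=0,\quad t_{\ell+1}=1,$$
over the simplex $0<t_1<\dots<t_\ell<1$. The function $\log\varphi$ is affine, with slopes at most $\Omega$ in absolute value.

A discrete history assigns the firings to sweeps $i_1\le\dots\le i_\ell$, and every strictly increasing assignment is possible. Its weight is $\Pi I^{-\ell}\varphi(i/I)e^{O(\Omega\ell/I)}$, because a sweep without a firing contributes exactly $e^{-h_0/I}$.

To each weakly increasing $i$, associate the open cube with sides
$$\frac{(i_r+r-2,\;i_r+r-1)}{I+\ell-1}.$$
These cubes are disjoint and lie in the simplex. To each strictly increasing $i$, associate the closed cube with sides
$$\frac{[i_r-r,\;i_r-r+1]}{I-\ell+1}.$$
These cubes cover the simplex.

In both families, each cube has volume $I^{-\ell}e^{O(\ell^2/I)}$ and lies within $O(\ell/I)$ of $i/I$ in every coordinate. The first family bounds the discrete weight from above, and the second from below, by the continuous weight times $e^{O(\Omega\ell^2/I)}$. Multiplying over the intervals proves (5). We take $I\ge2\Omega L^2/\epsilon$.

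### A.3 Birthday approximation

Under A1, each hazard is a nonnegative multiple of $1$, $x_v$ or $\binom{x_v}2$. Thus each factor $e^{-h_k/I}$, like each $u_n$, is a constant times factors of the form (1). For $u_n$ we include a factor for every species, even a trivial one. There are polynomially many factors, with polynomially bounded $a$ and $|b|$.

Replace each of them by
$$\beta^x\big((j)_x/j^x\big)^r,\qquad r=\lfloor aj\rfloor+1, \tag{6}$$
where $\beta\in[e^{b-1/j},e^b]$ is rational.

Since $1-t\le e^{-t}$, (6) is at most (1) for every $x$. For $x\le R\le j/2$, the inequality $\log(1-t)\ge-t-t^2$ on $[0,1/2]$ shows that (6) is at least $e^{-(a+3)R^3/j}$ times (1).

A polynomially large $j$ therefore changes the weight of each regular word by a factor $1+O(\epsilon)$, and it does not increase the weight of any word. By (4) and (5), the resulting measure on paths is within $O(\epsilon\lambda)$ of $\Lambda$ in $\ell^1$. We round the overall constant to a rational and rescale $\epsilon$.

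### A.4 Construction of the graphs

Encode a measure on states by its generating polynomial in variables $z_v$, starting from $z^{x^{\rm in}}$. After its factor $e^{-h_k/I}$ has been applied, a visit to reaction $k$ acts as the operator
$$1+\frac{c_k}{I\,\mathbf p_k!}\,z^{\mathbf q_k}\partial^{\mathbf p_k}.$$
For a fresh variable $z'$,
$$\Big(1+\frac\beta j z'\partial_z\Big)^jz^x\,\Big|_{z=0}=\beta^x\frac{(j)_x}{j^x}(z')^x.$$
Thus (6) is implemented by $r$ such layers, with $\beta$ replaced by 1 in all but the first. Each layer renames the variable of one species. A retired variable never occurs in a later operator, so it can be set to zero at the very end. The final variables are set to one.

Every operator now has the form $1+\gamma S$, where $\gamma>0$ and $S$ is a product of one or two symbols, each a variable or a derivative. Expand the product of all the operators. In a given term, call an operator *active* if it contributes $\gamma S$ and *idle* otherwise. By the Leibniz rule, the term counts the ways of pairing each active derivative with a distinct earlier occurrence of its variable, either initial or active. Only final variables may be left over.

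Form a graph with one vertex for each symbol, including each factor of $z^{x^{\rm in}}$.

- Join each derivative to all occurrences of its variable in earlier operators or in $z^{x^{\rm in}}$, with weight 1.
- Join the two symbols of a two-symbol operator, with weight $1/\gamma$. Using this edge means that the operator is idle.
- Give an unmatched vertex the weight $\omega=1/\gamma$ if it is the only symbol of its operator, which is then idle. Give it weight $\omega=1$ if it is a final variable, and $\omega=0$ otherwise.

The two cases with $\omega>0$ are disjoint, because final variables occur only in the last layers for $u_N$. The expansion is exactly $\prod\gamma$ times the total weight of all matchings. The active reaction operators of a matching determine its word, and hence its path.

It remains to make the matchings perfect. For each $t$, add $t$ new vertices, each joined to every old vertex $v$ with weight $\omega(v)$. The perfect matchings of this graph $G_t$ count each matching with $t$ unmatched vertices $t!$ times. We divide by $t!$ in $\gamma_t$.

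If $\mathcal R=\mathcal R_1$, every edge joins a variable to a derivative. In this case we instead attach $t$ new vertices to the derivatives and $t'$ to the variables, choosing $t'$ to balance the two sides and omitting $t$ if $t'<0$. We divide by $t!\,t'!$. These graphs are bipartite. ∎

## Appendix B. Proof of Lemma 3

Fix a nonzero column $\mathbf m$ of $\mathbf M$, and put $a=\|\mathbf m\|^2/\sigma^2$. Call a species *isolated* if it occupies this column in a block whose other species are always empty. To give it *target* $t$ at time $n$ means to set $\mathbf y_{n,b}=t\mathbf m$. Its observation factor is then $e^{-a(x-t)^2/2}$.

Take a graph with an even number $\nu$ of vertices and $P$ perfect matchings. Its vertices are species. For each edge $e=uv$, add one of the following groups of reactions, according to the available type.

| Reactions for $e$ | Initial state $x^{\rm in}$ | Target $x^{\rm out}$ |
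|---|---|---|
| $\emptyset\to u+v$ | empty | one molecule per vertex |
| $\emptyset\to2X_e,\ X_e\to u,\ X_e\to v$ | empty | one molecule per vertex |
| $u\to X_e,\ v\to X_e,\ 2X_e\to\emptyset$ | one molecule per vertex | empty |

All species are isolated, all rates equal $\eta$, and the target is $x^{\rm out}$ at each of $T$ times. Let $r\in\{1,3\}$ be the size of a group. A trajectory reaches $x^{\rm out}$ precisely by firing each reaction once in the groups of a perfect matching. This takes $\ell=r\nu/2$ firings.

Until firing $\ell+1$, the total hazard is at most $\rho\eta$, for a polynomial $\rho(\nu)\ge1$. Trajectories with more than $\ell$ firings therefore contribute at most $(T\rho\eta)^{\ell+1}$ to $\lambda$. Those that never reach $x^{\rm out}$ contribute at most $e^{-aT/2}$.

On the remaining trajectories, the survival factor $e^{-\int h_0}$ lies in $[e^{-T\rho\eta},1]$. Without this factor, their weight factorizes over the edges of the matching, since these edges involve disjoint species.

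Each edge contributes the same amount $\eta^rw$, obtained by summing over the orders of its firings and integrating over their times. The number $w$ is an explicit sum of $O(T^3)$ terms. Also $w\ge1/6$, since all $r$ firings may occur before time 1.

Take $\eta=\epsilon(6T\rho)^{-\ell-1}$. Then choose $T$, polynomial in $\nu$ and $\log(1/\epsilon)$, so that $e^{-aT/2}\le\epsilon(\eta/6)^\ell$. We obtain
$$(1-\epsilon)P\le\frac{\lambda}{\eta^\ell w^{\nu/2}}\le P+2\epsilon.$$
Since $P$ is an integer, an FPRAS for $\lambda$ detects $P=0$ and otherwise approximates $P$. ∎

## Appendix C. Proof of Lemma 4

We use isolated species and targets as in Appendix B. A *source* is a species that is never produced, and a *sink* is one that is never consumed. Unmarked reactions have rate $1/N$ unless stated otherwise. Every marked reaction will have no reactant or a single source molecule as reactant.

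A *witness* is a word with $\Phi=1$, whose length and populations are polynomial in $\nu$, and along which only reactions of rate at most $1/N$ have positive hazard. In each construction, $N/T$ is polynomially bounded in $\nu$, and we check that:

- $\Phi\le1$ always;
- a witness always exists;
- a witness without marked reactions exists if the answer is yes;
- $\mathbb E[\Phi;F]\le4e^{-cT}$ if the answer is no.

These facts imply the lemma. A witness of length $\ell$ has probability at least the product of its rate constants times $e^{-\mathrm{poly}(\nu)}/\ell!$. For a large enough polynomial $\rho$, this is at least $T^{-\rho}$ without marked reactions, and at least $(T^{-3\rho-1})^\rho\ge T^{-4\rho^2}$ with them. Source counts never increase, so the marked hazards integrate to at most $\mathrm{poly}(\nu)\,T^{1-3\rho}\le T^{-2\rho}$.

### C.1 Types with at least three molecules

Let $\mathcal R$ contain $\mathbf p\to\mathbf q$ with $|\mathbf p|+|\mathbf q|\ge3$. We first build a network with states $x^{\rm in}$ and $x^{\rm out}$, supported on sources and on sinks respectively. The state $x^{\rm out}$ will be reachable from $x^{\rm in}$ exactly when the answer is yes, and then in polynomially many steps.

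Reversing all reactions and exchanging the two states preserves this property. We may therefore reverse the given type when convenient.

*Disjoint supports.* Assume $\mathbf p\ne0$. We reduce from perfect $D$-dimensional matching, with $D=|\mathbf p|+|\mathbf q|$. This is NP-complete for $D=3$ (Karp 1972), and for larger $D$ by repeating a coordinate.

Identify the $D$ coordinates with the $D$ molecules of the reaction. Vertices in reactant coordinates are sources, and the others are sinks. Each hyperedge has a copy of the reaction on its own species. Add conversions from its sources to the corresponding reactants, and from its products to the corresponding sinks. Let $x^{\rm in}$ have one molecule per source, and $x^{\rm out}$ one per sink.

A copy receives at most $|\mathbf p|$ molecules. It therefore fires at most once, and firing uses all its sources. To reach $x^{\rm out}$, every source molecule must be consumed by a firing, and the products of each firing must fill all its sinks. Thus $x^{\rm out}$ is reached exactly when the fired copies form a perfect matching and their products are delivered.

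*Overlapping supports.* If some common species $X$ has $p_X\ne q_X$, arrange that $p_X>q_X\ge1$ and put $Y=X$. Otherwise, choose a common species $X$, and arrange that some $Y$ has $p_Y>0=q_Y$.

We reduce from set cover with $t$ sets (Karp 1972). Each set has its own copy of the reaction, together with $\emptyset\to X$ and $X\to S$, where $S$ is a common sink. Species of the copy other than $X$ and $Y$ can be freely created and destroyed.

Each element is a source with $(q_Xt+1)(p_Y-q_Y)$ molecules. These can convert to the species $Y$ of any set containing the element. The state $x^{\rm out}$ has $q_Xt$ molecules of $S$ and nothing else.

Given a cover with $t$ sets, create $q_X$ molecules of $X$ in each of them. Send the molecules of each element to one covering set, and fire until the added molecules are used up. Finally, move the remaining $q_X$ molecules of each set to $S$.

Conversely, suppose that $x^{\rm out}$ is reached. After its last firing, a copy holds at least $q_X$ molecules of $X$, and these must move to $S$. So at most $t$ copies fire. If no set containing some element fired, the more than $q_Xt$ molecules of that element would either remain outside $S$ or overfill it. Hence the fired sets form a cover.

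*Observations.* In both cases, after undoing any reversal, add marked reactions that destroy each source species and create each sink species. Isolate all species, take $N=T$ and $b=0$, and use the target $x^{\rm out}$ at every time.

Reaching $x^{\rm out}$ before time 1 and staying there gives a witness. This is always possible with the marked reactions, and it is possible without them if the answer is yes. If the answer is no, a trajectory in $F$ never reaches $x^{\rm out}$, so $\Phi\le e^{-aT/2}$.

### C.2 Interaction between two species

Two cases remain. Either $\zeta=\mathbf m_i^\top\mathbf m_j/\sigma^2\ne0$ for some $i\ne j$, or $\mathcal R$ contains $X+Y\to\emptyset$. We treat $\zeta\ne0$ first, using only conversions.

We reduce from perfect four-dimensional matching with classes $V_1,\dots,V_4$ of size $r$. Add $r$ extra hyperedges that form a perfect matching, allowing repetitions.

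*The network.* Build a bipartite multigraph with sources $V_1\cup V_3$ and sinks $V_2\cup V_4$. Each hyperedge $e=(v_1,v_2,v_3,v_4)$ gives an arc $e^+=(v_1,v_2)$ and a *partner* arc, defined as follows.

- If $\zeta<0$, the partner is $(v_3,v_4)$.
- If $\zeta>0$, add a source $s_e$, a sink $t_e$, and the arcs $(v_3,t_e)$, $(s_e,t_e)$ and $(s_e,v_4)$. The partner is $(s_e,t_e)$.

A perfect matching of this graph corresponds to two sets $\mathcal E^+$ and $\mathcal E^-$ of $r$ hyperedges each. The first matches $V_1$ to $V_2$, and the second matches $V_3$ to $V_4$. The partner of $e^+$ is used when $e\in\mathcal E^-$ if $\zeta<0$, and when $e\notin\mathcal E^-$ if $\zeta>0$.

Make every vertex and every arc a species. For each arc, add conversions from its source to the arc and from the arc to its sink. Mark the conversions into $e^+$ for the extra hyperedges. Start with one molecule per source. Place $e^+$ and its partner in columns $i$ and $j$ of an otherwise empty block, and isolate all other species.

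*The data.* Blocks that contain arcs always have data zero. Suppose that the molecules occupy the arcs of a perfect matching. The number of occupied arcs of each kind does not depend on the matching, and each doubly occupied block adds $\zeta$ to $-\log u_n$. The arc blocks therefore contribute
$$E_0+|\zeta|\,|\mathcal E^+\setminus\mathcal E^-| \tag{7}$$
to $-\log u_n$, where $E_0\ge0$ is an explicit rational number, polynomially bounded in $\nu$.

Put $T'=\lceil2T(E_0+1)/a\rceil$ and $N=T+T'$. At times $1,\dots,T$, give all vertices the target $-T'$. At later times, give the sources target 0 and the sinks target 1. If there are $n_0$ vertices, let
$$b=TE_0+Tn_0\,a(T')^2/2.$$

Call a trajectory *conforming* if all vertices are empty at times $1,\dots,T$, and at some later observation time every sink holds exactly one molecule. Any other trajectory has
$$\Phi\le e^{TE_0-aT'/2}\le e^{-T}.$$
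In a conforming trajectory, the molecules sit on the arcs of one perfect matching throughout $[1,T]$. By (7),
$$\Phi\le\exp\big(-T|\zeta|\,|\mathcal E^+\setminus\mathcal E^-|\big)\le1.$$

Any four-dimensional perfect matching gives a witness with $\mathcal E^+=\mathcal E^-$. Its molecules enter the arcs before time 1 and leave them during $(T,T+1)$. The extra hyperedges always provide one such witness, and a yes input provides one without marked reactions.

If the answer is no, every conforming trajectory in $F$ has $\mathcal E^+\setminus\mathcal E^-\ne\emptyset$. Hence $\mathbb E[\Phi;F]\le e^{-T}+e^{-|\zeta|T}$.

*The type $X+Y\to\emptyset$.* Use the graph built for $\zeta>0$, but isolate all species. Let each $e^+$ annihilate with its partner at rate 1. Define the data as above, with (7) now equal to a constant $E_0$.

The bounds $\Phi\le1$, and $\Phi\le e^{-T}$ for nonconforming trajectories, are unchanged. So are the witnesses, because they never occupy both members of a pair.

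A conforming trajectory has no annihilation, since all molecules must reach sinks. If the answer is no, a conforming trajectory in $F$ keeps some pair occupied throughout $[1,T]$. Given the state at time 1, this has probability at most $e^{-(T-1)}$. Thus
$$\mathbb E[\Phi;F]\le e^{-T}+e^{-(T-1)}\le4e^{-T}.\qquad ∎$$
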